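# Small Models for Boolean Separation Logic with Recursion and Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean separation logic nests separating conjunctions with conjunctions, disjunctions and guarded negations. Dacík, Rogalewicz, Vojnar and Zuleger proved that, with three built-in list predicates, it has models of linear size. We prove a linear bound for a much larger logic. Its predicates are user-defined, and their rules may themselves use conjunction and guarded negation, provided that turning these connectives into disjunctions leaves a progressing, connected and established system. Its formulae are quantifier-free and may contain guarded magic wands. They may also overlay any number of data structures that use disjoint fields of the same objects, so their models can have unbounded treewidth. Every satisfiable formula has a model with linearly many objects, with a computable factor that depends only on the rules. If a structure may also be laid over just a part of another one, the bound is quadratic, which is optimal. Consequently, satisfiability and entailment are decidable, and they are PSPACE-complete for each fixed system of such rules. With the rules in the input, the problem is not elementary. It is undecidable if establishment is required only of the original rules.

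## 1 Introduction

Separation logic (SL) [20] describes the memory of a program by naming the disjoint data structures it consists of. Most solvers accept only symbolic heaps, that is, separating conjunctions of atoms. Dacík, Rogalewicz, Vojnar and Zuleger [7] showed that far more structure is affordable. Their *Boolean separation logic* (BSL) freely nests $*$, $\wedge$, $\vee$ and the guarded negation $\wedge\neg$. Their solver rests on a linear small-model property, proved by inspecting three list predicates one by one. They leave user-defined predicates and magic wands for future work.

The Boolean connectives of BSL are confined in two further ways, which also apply to guarded SL with user-defined predicates [16]. First, they cannot be used to *define* a predicate. One cannot say that a red tree node has no red child by the rule

$$\mathsf{rb}(x)\Leftarrow\exists l,r.\ x\mapsto(l,r,x)*\bigl(\mathsf{rb}(l)\wedge\neg\mathsf{red}(l)\bigr)*\bigl(\mathsf{rb}(r)\wedge\neg\mathsf{red}(r)\bigr),$$

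where a self-pointer encodes the colour red. Second, the operands of a conjunction describe the same pointers. Systems code often links one object into several containers through different fields [15]. For instance, a scheduler may keep each request both in a tree and in one of two queues. We write this as

$$\mathsf{rb}^1(t)\circledast\bigl(\mathsf{sls}^2(x,\mathsf{nil})*\mathsf{sls}^2(y,\mathsf{nil})\bigr).$$

The superscripts select disjoint groups of fields, called *layers*, and the *overlay* $\circledast$ says that its operands have the same objects. Already two overlaid lists can form an arbitrarily large grid, one running along the rows and the other along the columns.

In this paper, we show that the linear small-model property survives both extensions, together with guarded magic wands.

*Contributions.* We call a system of rules *admissible* if replacing $\wedge$ and $\wedge\neg$ by $\vee$ yields a system with the standard properties of progress, connectivity and establishment. For every admissible system, we compute a constant $\kappa$ such that each satisfiable quantifier-free formula $\varphi$ has a model with at most $\kappa|\varphi|$ objects, however many layers it uses. With partial overlays, the bound is $\kappa|\varphi|^2$ (Theorem 3). Overlays and wands occur in formulae only, not in rules. We obtain decidability, and PSPACE-completeness for each fixed admissible system (Theorem 4). Theorems 5 and 6 delimit these results.

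The proof combines three observations.

- Recursion in SL consumes the cells it visits. Hence a branch of the evaluation of a predicate interacts across a small cut only boundedly often, however many negations it passes.
- The sets of objects that a formula compares are disjoint unions of a few basic sets. The comparisons are therefore linear or quadratic identities between indicator functions, and few objects suffice to refute all the false ones.
- Deleting an object affects all of its layers at once. A zero-sum theorem finds a set of objects whose deletion every layer tolerates.

*Related work.* Progress, connectivity and establishment were introduced in [10]. For such rules, guarded SL is in 2EXPTIME [16], and symbolic-heap entailment is already 2EXPTIME-hard [8]. These results concern one layer and rules whose bodies are symbolic heaps. Strong-separation logic [17] is PSPACE-complete with built-in predicates, and we take the notion of a chunk from [17, 7]. Recent versions of the solver of [7] are reported to accept user-defined predicates [4].

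The closest work on overlays is [9], which uses small models to show that entailment for overlaid nested lists is coNP-complete. Satisfiability of overlaid symbolic heaps with more general definitions is decided in [19]. Neither logic has nested negation. Overlapping structures are also expressible in decidable description logics and two-variable logics [11, 12, 13], which have no separating connectives. We know of no earlier decidability result for Boolean rule bodies of our generality, nor of a small-model theorem for overlays of arbitrary established predicates.

Several of our techniques have precedents. We use equivalences of finite index as in [6], and we cut heaps into pieces as in protrusion replacement [3]. Bounding how often a play crosses a separator goes back to the analysis of path-forming games [2]. Combining structures through cardinalities, and keeping few Venn regions, are ideas from [22, 14].

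## 2 Preliminaries

*Partial functions.* We write $f\uplus f'$ for the union of partial functions with disjoint domains, $|f|$ for the size of the domain of $f$, and $f-a$ for $f$ without the argument $a$. The indicator function of a set $A$ is $\mathbf 1_A$. Linear relations between functions have rational coefficients.

*Unary languages.* By Parikh's theorem [18], from a context-free grammar over a one-letter alphabet one can compute $\theta,p\ge1$ such that, for all $n\geq\theta$, the word of length $n$ is generated iff the word of length $n+p$ is.

*Zero sums.* In a finite abelian group $G$ of exponent $p$, every sequence of at least $p(1+\ln(|G|/p))$ elements has a non-empty subsequence with sum zero. This result of van Emde Boas and Kruyswijk is proved in [1, Theorem 1.1].

## 3 Separation Logic

*Syntax.* Terms $x,y$ are variables or $\mathsf{nil}$, layers $i$ are natural numbers, and $P$ ranges over predicate symbols. Formulae are given by

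$$\begin{aligned}\varphi::={}&x=y\mid x\ne y\mid x\mapsto^i\bar y\mid P^i(\bar x)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\neg\varphi\\&\mid\varphi*\varphi\mid\varphi\circledast\varphi\mid\varphi\rhd\varphi\mid\varphi\wedge(\varphi\mathrel{-\!\!*}\varphi)\mid\varphi\wedge(\varphi\multimap\varphi).\end{aligned}$$

We call $\rhd$ the *partial overlay* and $\multimap$ the *septraction*, and we abbreviate $\mathsf{nil}=\mathsf{nil}$ by $\mathsf{emp}$. The size $|\varphi|$ counts all occurrences of symbols.

*Memory model.* Let $\mathsf{Loc}$ be a countably infinite set of locations containing $\mathsf{nil}$. A *stack* $s$ maps variables to locations, with $s(\mathsf{nil})=\mathsf{nil}$. A *flat heap* is a finite partial function $g$ from $\mathsf{Loc}\setminus\{\mathsf{nil}\}$ to tuples of locations. The elements of $\mathrm{dom}(g)$ are its *cells*, and their images are *records*. The set $\mathrm{locs}(g)$ consists of the cells and the components of the records.

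A *heap* $h$ consists of a flat heap $h[i]$ for each layer $i$, almost all of them empty. Its *objects* form the set $\mathrm{obj}(h)=\bigcup_i\mathrm{dom}(h[i])$. The operation $\uplus$ acts layer by layer.

*Semantics.* As in [7], (dis)equalities also require the heap to be empty. The atom $x\mapsto^i\bar y$ requires $h[i]=\{s(x)\mapsto s(\bar y)\}$, and $P^i(\bar x)$ requires $h[i]\models P(s(\bar x))$, which is defined below. Both require the other layers to be empty. The Boolean connectives are classical.

The formulae $\varphi_1*\varphi_2$, $\varphi_1\circledast\varphi_2$ and $\varphi_1\rhd\varphi_2$ hold in $(s,h)$ if $h=h_1\uplus h_2$ with $(s,h_j)\models\varphi_j$ and, respectively,

$$\mathrm{obj}(h_1)\cap\mathrm{obj}(h_2)=\emptyset,\qquad\mathrm{obj}(h_1)=\mathrm{obj}(h_2),\qquad\mathrm{obj}(h_1)\supseteq\mathrm{obj}(h_2).$$

The wand $\varphi_1\mathrel{-\!\!*}\varphi_2$ holds if $(s,h\uplus e)\models\varphi_2$ for every heap $e$ with $(s,e)\models\varphi_1$ and $\mathrm{obj}(e)\cap\mathrm{obj}(h)=\emptyset$. The septraction asks this for some such $e$.

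*Inductive definitions.* A *system* $\Phi$ is a finite set of rules, at least one for each of its predicates, of the forms

$$P(\bar x)\Leftarrow\gamma\qquad\text{and}\qquad P(\bar x)\Leftarrow\exists\bar y.\ x_1\mapsto\bar t*\psi.$$

The variables $\bar x,\bar y$ are distinct, and no others occur in the rule. The formula $\gamma$ is a separating conjunction of (dis)equalities. The formula $\psi$ is built from (dis)equalities and predicate atoms by $*$, $\wedge$, $\vee$ and $\wedge\neg$. The first argument of each predicate atom in $\psi$ must occur in $\bar t$. This format expresses progress and connectivity. We call $x_1\mapsto\bar t*\psi$ the *matrix* of the rule.

Rules carry no layers and are interpreted over flat heaps: $g\models P(\bar a)$ if the right-hand side of some rule for $P$ holds in $g$ with $\bar x$ set to $\bar a$. Since $\psi$ is evaluated on a smaller heap, this is a definition by induction on $|g|$, even with negation. Satisfaction is invariant under permutations of $\mathsf{Loc}$ that fix $\mathsf{nil}$.

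**Definition 1.** The *skeleton* of $\Phi$ is obtained by replacing $\wedge$ and $\wedge\neg$ by $\vee$. We write $P^\circ$ and $\psi^\circ$ for its predicates and formulae. The system $\Phi$ is *admissible* if its skeleton is *established*, meaning that for each rule of the second form,

$$(s,g)\models x_1\mapsto\bar t*\psi^\circ\quad\text{implies}\quad s(\bar y)\subseteq\mathrm{dom}(g)\cup s(\bar x)\cup\{\mathsf{nil}\}.$$

A system with symbolic-heap bodies is its own skeleton. In particular, up to sorts and field names, the three predicates of [7] are admissible. One of them is given by $\mathsf{sls}(x,y)\Leftarrow x=y$ and $\mathsf{sls}(x,y)\Leftarrow\exists z.\ x\mapsto z*x\ne y*\mathsf{sls}(z,y)$.

From now on, $\Phi$ is admissible, $k$ bounds the number of variables in a rule, and $w=2k+1$. By induction on the heap and the formula, $P$ implies $P^\circ$ and $\psi$ implies $\psi^\circ$.

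*Decompositions.* A *decomposition* of a flat heap is a tree labelled by sets of locations, called bags, with two properties. Each cell lies in some bag together with its record, and the bags containing any given location form a connected subtree. The heap has *width at most* $w$ if it has a decomposition whose bags contain $\mathsf{nil}$ and have at most $w$ elements.

**Lemma 1.** *If $g\models P^\circ(\bar a)$, then $\mathrm{locs}(g)\subseteq\mathrm{dom}(g)\cup\bar a\cup\{\mathsf{nil}\}$, every cell is reachable from $a_1$ within $g$, and $g$ has width at most $w$.*

## 4 Small-Model Property

We first show how to shrink a part of a single layer, then determine what must be preserved between layers, and finally combine the two. The proofs are in Appendices A and B.

### 4.1 Replacing Parts of a Layer

In what follows, $N$, $B$ and $B'$ are finite sets of locations containing $\mathsf{nil}$. A flat heap $g$ is *$N$-closed* if $\mathrm{locs}(g)\subseteq\mathrm{dom}(g)\cup N$. In that case, join each cell by an undirected edge to those components of its record that lie outside $N$. The restrictions of $g$ to the connected components of this graph are its *$N$-chunks*.

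The *interior* of $g$ with respect to a *boundary* $B$ is $\mathrm{locs}(g)\setminus B$.

**Definition 2.** We write $g\equiv_Bg'$ if $\mathrm{dom}(g)\cap B=\mathrm{dom}(g')\cap B$ and the following holds for all $e,\bar a,N$ such that $e\uplus g$ is defined and $\mathrm{locs}(e)$, $\bar a$ and $N$ avoid the interiors of $g$ and $g'$:

- $e\uplus g\models P(\bar a)$ iff $e\uplus g'\models P(\bar a)$, for every predicate $P$;
- $e\uplus g$ is a single $N$-chunk iff $e\uplus g'$ is.

By invariance under permutations, $\equiv_B$ is an equivalence, and renaming the interior does not change the class. The definition directly gives a substitution property.

**(S)** If $g\equiv_Bg'$, the heap $e\uplus g$ is defined, and $\mathrm{locs}(e)\cup B'$ avoids both interiors, then $e\uplus g\equiv_{B'}e\uplus g'$.

**Theorem 1 (Finite index).** *The number of classes of $\equiv_B$ has a finite bound computable from $\Phi$ and $|B|$.*

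Since layers share objects, we need exact control over the size of a replacement.

**Lemma 2 (Pumping).** *One can compute $\theta\ge2$ and $p\ge1$ from $\Phi$ with the following property. If $g$ has width at most $w$, $|B|\le2w$, $\theta\le n\le|g|$ and $n\equiv|g|\pmod p$, then there is $g'\equiv_Bg$ with $|g'|=n$.*

### 4.2 Chunks and Their Footprints

Fix a formula $\varphi$ and a stack $s$, which we omit from the notation. From here on, $N$ consists of $\mathsf{nil}$ and the values of the variables of $\varphi$. The set $N_i$ consists of $\mathsf{nil}$ and the values of the variables that occur in atoms of layer $i$.

A heap $h$ is *closed* if each $h[i]$ is $N_i$-closed. Its *chunks* are the $N_i$-chunks of all the $h[i]$, each tagged with its layer. Chunks of different layers can intersect arbitrarily. A *base* of $h$ is a set of chunks whose domains partition $\mathrm{obj}(h)$.

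**Lemma 3 (Chunk decomposition).** *Let $h$ satisfy a subformula of $\varphi$.*

1. *The heap $h$ is the $\uplus$-union of models of at most $|\varphi|$ atoms of $\varphi$.*
2. *It is closed, each chunk of layer $i$ has a cell in $N_i$, and there are at most $|\varphi|$ chunks.*
3. *It has a base. If $\varphi$ does not contain $\rhd$, every chunk belongs to a base.*

The Venn diagram of the chunks may have exponentially many regions, so we cannot afford to preserve it. Bases allow us to preserve much less. Write $\mathbf 1_c$ for $\mathbf 1_{\mathrm{dom}(c)}$. For a closed heap $h$, let $F(h)$ be the following indexed family of functions:

- if $\varphi$ does not contain $\rhd$: the functions $\mathbf 1_c$ for all chunks $c$, and $\mathbf 1_{\mathrm{obj}(h)}$;
- otherwise: the products $\mathbf 1_c\mathbf 1_d$ for all chunks $c,d$, including $c=d$.

**Definition 3.** For closed heaps, we write $h\approx h'$ if there is a layer-preserving bijection $c\mapsto c'$ between their chunks such that:

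1. for $c$ in layer $i$, we have $c\equiv_{N_i}c'$ and $\mathrm{dom}(c)\cap N=\mathrm{dom}(c')\cap N$, and $c=c'$ if either of them has just one cell;
2. $F(h)$ and $F(h')$ satisfy the same linear relations.

**Theorem 2 (Invariance).** *Let $h\approx h'$.*

1. *If $e$ is closed and shares no object with $h$ or $h'$, then $h\uplus e\approx h'\uplus e$.*
2. *The heaps $h$ and $h'$ satisfy the same subformulae of $\varphi$.*

### 4.3 Reduction of Models

A chunk may touch many named locations, so we cut it further before applying Lemma 2. The constants in $O(\cdot)$ are computable from $\Phi$ and depend on nothing else.

**Lemma 4 (Pieces).** *Let $h$ satisfy a subformula of $\varphi$. There are $O(|\varphi|)$ flat heaps, called pieces, each contained in a chunk of $h$, such that:*

1. *the pieces of layer $i$ have disjoint domains, which cover $\mathrm{dom}(h[i])\setminus N_i$;*
2. *each piece $g$ has width at most $w$ and a boundary $B_g$ of size at most $2w$;*
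3. *the interior of a piece $g$ of layer $i$ lies in $\mathrm{dom}(g)$, and it avoids $N_i$, the locations of the rest of $h[i]$, and the boundaries of all pieces of that layer.*

The reduction protects $\theta$ cells of every piece, and enough objects to keep the linear relations of $F(h)$. It then deletes a set of objects that meets every piece in a multiple of $p$ cells, and rebuilds each piece on its remaining cells.

**Theorem 3 (Small-model property).** *From an admissible system $\Phi$, one can compute a constant $\kappa$ such that the following holds for every $\varphi$ and $s$. Put*

$$\mathrm{bound}(\varphi)=\begin{cases}\kappa|\varphi|&\text{if }\varphi\text{ does not contain }\rhd,\\\kappa|\varphi|^2&\text{otherwise.}\end{cases}$$

*If $h$ satisfies a subformula of $\varphi$, then there is $h'\approx h$ with $\mathrm{obj}(h')\subseteq\mathrm{obj}(h)$ and $|\mathrm{obj}(h')|\le\mathrm{bound}(\varphi)$. In particular, a satisfiable $\varphi$ has a model with at most $\mathrm{bound}(\varphi)$ objects.*

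## 5 Decision Procedure

### 5.1 Bounded Evaluation

As in [5], we bound both the model and the extensions used by wands. Call a heap *small* if it is closed, has at most $\mathrm{bound}(\varphi)$ objects, and uses only layers and record lengths that occur in $\varphi$ or $\Phi$.

The procedure enumerates stacks and small heaps up to renaming, and evaluates $\varphi$ recursively. For $*$, $\circledast$ and $\rhd$, it tries all splits. For predicate atoms, it follows the rules, taking existential values from the current domain, the arguments and $\mathsf{nil}$. For a wand or septraction, it first checks the guard. It then tries all small extensions whose objects come from $N$ and a pool of $\mathrm{bound}(\varphi)$ fresh locations.

### 5.2 Complexity

**Theorem 4.** *Given an admissible system and formulae over it, satisfiability and entailment are decidable. For each fixed admissible system, both problems are PSPACE-complete.*

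*Proof.* The entailment $\varphi_1\models\varphi_2$ holds iff $\varphi_1\wedge\neg\varphi_2$ is unsatisfiable. By Theorem 3, small heaps suffice at the top level. By admissibility, no witness of an existential quantifier in a rule is missed.

Suppose that the guard of a wand or septraction holds in $h$, so that $h$ is closed. Let $e$ be an extension satisfying the left operand. Theorem 3 gives a small $e'\approx e$ with $\mathrm{obj}(e')\subseteq\mathrm{obj}(e)$. By Theorem 2, $e'$ satisfies the left operand, and $h\uplus e'$ agrees with $h\uplus e$ on the right operand. The objects of $e'$ outside $N$ can be renamed into the pool. Hence the procedure is correct.

Every heap it handles is contained in a union of at most $|\varphi|$ small heaps. For fixed $\Phi$, these heaps have polynomial size, and the recursion has polynomial depth. Satisfiability is PSPACE-hard already with one layer and no predicates [7, Theorem 5]. Hardness of entailment follows by taking an unsatisfiable right-hand side. ∎

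The next theorem shows that the size of models depends on how layers may overlap. Let $\diamond$ be the per-field separating conjunction, which requires $h=h_1\uplus h_2$ with no condition on objects.

**Theorem 5.** *With $\mathsf{sls}$ as the only predicate, there are satisfiable formulae of size $O(n)$ all of whose models have at least $n^2$ objects. If $\diamond$ is added to the logic, there are such formulae requiring $2^n$ objects.*

Finally, the dependence on $\Phi$ cannot be made elementary, and the skeleton cannot be omitted from Definition 1.

**Theorem 6.** *The following hold already with one layer and no wands or septractions.*

1. *With an admissible system as part of the input, satisfiability is not elementary.*
2. *Satisfiability is undecidable if the implication in Definition 1 is required only with $\psi$ in place of $\psi^\circ$, even for rules without negation.*

## 6 Conclusions and Future Work

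The linear small-model property of BSL holds for all admissible systems, with guarded wands and any number of field-disjoint layers overlaid by $\circledast$. Partial overlays make the bound quadratic.

Our results do not cover data constraints, fields shared between layers, or overlays inside rules. We have not implemented the procedure. The general value of $\kappa$ is far too large for that purpose, so a practical translation to SMT would need good values of $\theta$ and $p$ for the particular predicates in use.

## A Proof of Finite Index

### A.1 Derivations

Since $*$ distributes over $\vee$, every fact $g\models P^\circ(\bar a)$ has a *derivation*. This is a finite tree whose nodes are facts $e\models Q^\circ(\bar b)$, each with a rule and values for the variables of that rule. A node using a rule of the first form is a leaf. Any other node *allocates* $b_1$. Its children are the predicate atoms of one disjunct of $\psi^\circ$ that holds in $e-b_1$, with the sub-heaps they occupy.

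A node *introduces* a location if that location is the value of one of its existential variables, but is neither an argument nor $\mathsf{nil}$. By admissibility, such a location belongs to $\mathrm{dom}(e)$.

**Lemma 5.** *If a node $u$ introduces $\ell$, then $\ell$ is an argument of every proper descendant of $u$ whose heap has $\ell$ as a cell.*

*Proof.* Suppose that this fails for a descendant $v$. In the subderivation at $v$, and nowhere else, rename $\ell$ to an entirely new location. The arguments of $v$ do not change, and its heap remains disjoint from the rest. Thus the other nodes remain valid with their old values. We obtain a model of the skeleton matrix at $u$ in which $\ell$ is not allocated, contradicting admissibility. ∎

*Proof (Lemma 1).* The first two claims follow by induction on a derivation. For the first, the components of the allocated record and the arguments of the children are values of terms of the rule, to which admissibility applies. For the second, the first argument of each child occurs in the allocated record.

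For the third claim, let the bag of a node consist of the values of its variables, $\bar a$ and $\mathsf{nil}$. Each cell lies with its record in the bag of the node that allocates it. Suppose that $\ell\notin\bar a\cup\{\mathsf{nil}\}$ occurs at some node. Move upwards as long as $\ell$ is an argument. All bags passed contain $\ell$, and we end at a node $u$ that introduces it. A descendant of $u$ allocates $\ell$, and by Lemma 5 all bags on the way to that descendant contain $\ell$. So every occurrence of $\ell$ is connected to the unique node allocating it. ∎

### A.2 Evaluation Across a Cut

Fix $B$, let $m=|B|$, and partition $\mathsf{Loc}\setminus B$ into infinite sets $L_1$ and $L_2$. Assume that all rules draw their variables from one set $V$ of size $k$.

A *half on side $j$* is a pair $(\eta_j,g_j)$ with $\eta_j:V\rightharpoonup L_j$ and $\mathrm{locs}(g_j)\subseteq B\cup L_j$. A *control* is a triple $(\alpha,\chi,\eta_0)$ in which:

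- $\alpha\in\{1,2\}$ is the *active* side, the other side being *passive*;
- $\chi$ is a rule head, a matrix, or a subformula of some $\psi$ or $\gamma$ in $\Phi$;
- $\eta_0:V\rightharpoonup B$.

There are finitely many controls. A *position* consists of a control and a half on each side, such that $\eta=\eta_0\uplus\eta_1\uplus\eta_2$ and $g=g_1\uplus g_2$ are defined and $\eta$ covers the variables of $\chi$. It is *true* if $(\eta,g)\models\chi$. Truth is computed by the following clauses, which also define the *moves* between positions.

1. A (dis)equality is evaluated directly.
2. For $\wedge$, $\vee$ and $\wedge\neg$, move to each operand and combine the results.
3. *Split.* For $*$, divide both $g_1$ and $g_2$ between the operands and move to each operand. Some division must make both true.
4. *Call.* For a predicate atom, choose a rule and values of its existential variables, bind its parameters to the arguments, and move to its matrix or to $\gamma$. The new valuation is distributed over $\eta_0,\eta_1,\eta_2$ according to its values. Some choice must lead to a true position.
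5. At a matrix, if $\eta(x_1)$ is a cell of the passive half, *switch* the active side. Otherwise, if $g_\alpha(\eta(x_1))=\eta(\bar t)$, *remove* that cell and move to $\psi$. Otherwise, the position is false.

Only boundedly many consecutive moves can avoid a removal, so we may use induction along moves. A move is *loud* if it is one of the following:

- a switch;
- a split move to an operand that does not receive the whole passive heap;
- a call that gives an existential variable a value in $L_{3-\alpha}$ which is not among the arguments.

All other moves are *quiet*. Let $\mathrm{val}_0$ be false everywhere. For $r\geq1$, define $\mathrm{val}_r$ by clauses 1–5, using $\mathrm{val}_r$ after quiet moves and $\mathrm{val}_{r-1}$ after loud ones.

**Lemma 6.** *For $r=(2m+2)(k+2)$, the value $\mathrm{val}_r$ agrees with truth at every position whose formula is a rule head.*

*Proof.* Call a position *live* if $(\eta,g)\models\chi^\circ$. Call a move *live* if it joins live positions and, in the case of a split, the position of the other operand is live too. By induction along moves, a position that is not live is false, and each $\mathrm{val}_r$ is false there. So only live moves affect either evaluation. Another induction shows that $\mathrm{val}_r$ agrees with truth at a position if all sequences of live moves from it have fewer than $r$ loud moves.

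Consider a sequence of live moves from a rule head. Its calls lie on one branch of a derivation, because all operands left aside at splits, and the last position, satisfy their skeleton formulae. We count its loud moves.

*Switches.* At any matrix after the first, $\eta(x_1)$ occurs in the record removed last, which belonged to the active side. If a switch happens, this location is also a cell of the passive side, so it lies in $B$. The next move removes it. Hence there are at most $m+1$ switches.

*Loud splits.* The other operand receives a passive cell. By Lemma 1, this cell is reachable, within the heap of that operand, from a component of the record removed last. The first passive cell on such a path occurs in a record of the active side, so it lies in $B$. It leaves the heap of our sequence for good. Hence there are at most $m$ loud splits.

*Loud calls.* Switches and loud splits cut the sequence into at most $2m+2$ phases, in each of which the passive heap is constant. A loud call introduces a location in $L_{3-\alpha}$. This location is allocated, necessarily in the passive heap, so it remains a cell throughout the phase. By Lemma 5, it is an argument of every later call in the phase. Thus different loud calls of a phase introduce different locations, and those of all but the last are arguments of the last. Hence a phase has at most $k+1$ loud calls.

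The total is at most $(2m+1)+(2m+2)(k+1)<r$. ∎

The *interface* of a half $(\eta,g)$ records:

- $\mathrm{dom}(\eta)$ and the equalities between the values of $\eta$;
- which variables have values in $\mathrm{dom}(g)$;
- the set $\mathrm{dom}(g)\cap B$, and whether $g$ is empty.

There are finitely many interfaces. Whether a control and two halves form a position depends only on the control and the interfaces. For halves on the same side, write $H\sim_rH'$ if they have the same interface and exchanging them in any position preserves $\mathrm{val}_r$.

**Lemma 7.** *The number of classes of $\sim_r$ has a finite bound computable from $\Phi$, $m$ and $r$.*

*Proof.* For $r=0$, the classes are given by the interfaces. Let $r\geq1$, and write $[\cdot]$ for classes of $\sim_{r-1}$. The *profile* of a half $(\eta,g)$ consists of its interface and, for each partial map $\sigma:V\rightharpoonup V$, the set

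$$\bigl\{\bigl([\zeta,g],[\zeta,g'],[\zeta,g'']\bigr)\ :\ \zeta\supseteq\eta\circ\sigma,\ \ g=g'\uplus g''\bigr\},$$

where $\zeta$ ranges over valuations on the same side. By induction, the number of profiles is computably bounded. Since partial maps compose, equality of profiles is preserved when both valuations are composed with the same $\sigma$.

We claim that $\mathrm{val}_r$ does not change when the *passive* half $H$ is replaced by a half $H'$ with the same profile. We use induction along moves, and match the moves of the two positions, in both directions, so that the resulting controls and active halves coincide.

- The tests in clauses 1 and 5 depend on the passive half only through its interface.
- Boolean moves and removals are quiet and keep the passive half, so the induction hypothesis applies.
- Taking $\sigma=\mathrm{id}$ and $\zeta=\eta$ shows $H\sim_{r-1}H'$, since classes determine the domain of the valuation. This settles switches.
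- The same choice matches each division of one passive heap with a division of the other into $\sim_{r-1}$-equivalent halves. Emptiness belongs to the interface, so matching split moves are both loud or both quiet. Loud ones give equal values by the definition of $\sim_{r-1}$. Quiet ones keep $H$ and $H'$, and the induction hypothesis applies.
- A quiet call composes the passive valuation with some $\sigma$ that sends each new passive variable to an argument, and each passive parameter to its own argument. Use the same $\sigma$ in the other position and apply the induction hypothesis.
- A loud call composes the passive valuation with the map sending parameters to arguments, and then extends it to some existential variables. The profile supplies a $\sim_{r-1}$-equivalent extension in the other position. The interfaces agree, so this is again a loud call.

This proves the claim. Now attach to each half a finite table. For every control that makes the half active and every compatible profile on the other side, the table lists the value of $\mathrm{val}_r$, which is well defined by the claim. Two halves with the same profile and table are interchangeable both when passive and when active. Hence they are $\sim_r$-equivalent. ∎

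*Proof (Theorem 1).* After renaming interiors, consider $g,g'$ with locations in $B\cup L_2$. Suppose that $(\emptyset,g)\sim_r(\emptyset,g')$ for the $r$ of Lemma 6. Any $e$ and $\bar a$ as in Definition 2 can be moved into $B\cup L_1$ by a permutation fixing $B$ and both interiors. By Lemma 6, $e\uplus g$ and $e\uplus g'$ then agree on $P(\bar a)$.

Whether $e\uplus g$ is a single $N$-chunk depends on $g$ only through finite data. Closedness is determined by $\mathrm{dom}(g)\cap B$, by $\mathrm{locs}(g)\cap B$, and by whether the whole interior is allocated. For connectedness, consider, for each possible value of $N\cap B$, the graph on $B\cup\mathrm{locs}(g)$ formed by the edges that $g$ contributes. It suffices to know the partition that this graph induces on $B$, and the number of its components avoiding $B$, counted up to two. Together with Lemma 7, this bounds the index. ∎

## B Proof of Small-Model Property

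By duplicating nodes, we may assume that decompositions are rooted and binary, and that each cell is assigned to a node of its own whose bag contains the cell and its record. We also drop from the bags all locations, other than $\mathsf{nil}$, that do not occur in the heap.

*Proof (Lemma 2).* Add $B$ to every bag of a decomposition of $g$, so that bags have size at most $3w$. For a node $v$, let $g_v$ be the part of $g$ assigned to the subtree of $v$. Rename the bag of $v$ onto a standard set of the same size, fixing $\mathsf{nil}$. Let $K_v$ be the class of the renamed $g_v$ with that set as boundary. Theorem 1 bounds the number of possible classes.

Form a grammar over one letter whose nonterminals are these classes and whose start symbol is the class of the root. Each node $v$ contributes a production that rewrites $K_v$ to the classes of its children, together with one letter if a cell is assigned to $v$.

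If a class derives a word of length $n$, then it contains a heap with $n$ cells. To see this, use induction on the parse tree, and let its first production come from $v$. For each child $u$ of $v$, replace $g_u$ inside $g_v$ by the heap supplied by induction, renamed to have the bag of $u$ as boundary and a fresh interior. The interior of $g_u$ occurs in no bag outside the subtree of $u$, so (S) shows that the class $K_v$ is preserved.

Up to the names of nonterminals, there are finitely many grammars of this size and shape, and we can list them. Let $\theta\geq2$ and $p$ be a common threshold and period for them. Our grammar generates the length $|g|$, and hence the length $n$. The resulting heap is equivalent to $g$ over the root bag, and by (S) also over $B$. ∎

*Proof (Lemma 3).* Item 1 follows by induction. For $*$, $\circledast$ and $\rhd$, combine the two operands. For every other connective, $h$ satisfies a disjunct or the left conjunct.

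Models of atoms are closed by Lemma 1. No edge joins two disjoint closed heaps, so the chunks of their union are the chunks of the two. In a model of an atom of layer $i$, each cell is reachable from a cell in $N_i$, and the last element of $N_i$ on such a path lies in the same chunk as that cell. So there are at most $\sum_i|N_i\setminus\{\mathsf{nil}\}|\le|\varphi|$ chunks.

Item 3 also follows by induction. For an atom, all chunks together form a base. For $*$, the union of a base of each operand is a base. For $\circledast$, any base of either operand is a base. For $\rhd$, any base of the left operand is a base. The other connectives are treated as in item 1. ∎

*Proof (Theorem 2).* For item 1, extend the bijection by the identity on the chunks of $e$. Take corresponding functions in $F(h\uplus e)$ and $F(h'\uplus e)$. They coincide on $\mathrm{obj}(e)$. Outside $\mathrm{obj}(e)$, they are either both zero or corresponding members of $F(h)$ and $F(h')$. So the linear relations agree.

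For item 2, we use induction on the subformula, for all pairs $h\approx h'$ at once. By symmetry, it suffices to transfer truth from $h$ to $h'$. Boolean connectives are immediate.

*Atoms.* A model of a (dis)equality or a points-to atom has at most one cell, so $h'=h$. For $P^i(\bar x)$, the arguments lie in $N_i$. Replace the chunks $c$ one at a time by copies of $c'$ with fresh interiors. Each step preserves the atom because $c\equiv_{N_i}c'$. The result is the image of $h'$ under a permutation fixing $N_i$.

*The connectives $*$, $\circledast$, $\rhd$.* Let $h=h_1\uplus h_2$ be a witnessing split. Both parts are closed, so they are unions of chunks of $h$. Let $h'=h_1'\uplus h_2'$ be the corresponding split. Choose a base of $h_j$, let $f_j=\mathbf 1_{\mathrm{obj}(h_j)}$ be the sum of the $\mathbf 1_c$ over this base, and let $f_j'$ be the corresponding sum of the $\mathbf 1_{c'}$. It suffices to show that $h_j\approx h_j'$ and that the condition on objects holds for $h_1',h_2'$.

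Suppose that $\varphi$ contains $\rhd$. Then $F(h_j)$ is a subfamily of $F(h)$, so $h_j\approx h_j'$. For each chunk $d$ of $h_j$, the identity $f_j\mathbf 1_d=\mathbf 1_d$ is a linear relation in $F(h)$, and therefore $f_j'\mathbf 1_{d'}=\mathbf 1_{d'}$. It follows that $f_j'=\mathbf 1_{\mathrm{obj}(h_j')}$. The three conditions on objects read

$$f_1f_2=0,\qquad f_1=f_2,\qquad f_1f_2=f_2.$$

Each is a linear relation in $F(h)$, so it transfers.

Suppose that $\varphi$ does not contain $\rhd$. All bases of $h_j$ have the same sum, so $f_j'$ does not depend on the chosen base. Every chunk of $h_j$ lies in a base, so the support of $f_j'$ is $\mathrm{obj}(h_j')$. For $*$ and $\circledast$, respectively, we have

$$f_1+f_2=\mathbf 1_{\mathrm{obj}(h)},\qquad f_1=f_2=\mathbf 1_{\mathrm{obj}(h)}.$$

These relations transfer. As $f_j'$ takes non-negative integer values, they give both $f_j'=\mathbf 1_{\mathrm{obj}(h_j')}$ and the condition on objects. Substituting the sums $f_j$ and $f_j'$ turns relations in $F(h_j)$ and $F(h_j')$ into corresponding relations in $F(h)$ and $F(h')$. Hence $h_j\approx h_j'$.

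*Wands and septractions.* Let $e$ satisfy the left operand and share no object with $h$. It is closed. Its objects in $N$ are not objects of $h'$, by Definition 3. Its other objects can be moved away from $h'$ by a permutation fixing $N$ and all locations of $h$. Then $h\uplus e\approx h'\uplus e$ by item 1, so these heaps agree on the right operand. The same argument applies with $h$ and $h'$ exchanged, which settles both connectives. ∎

*Proof (Lemma 4).* Decompose $h$ into models of atoms by Lemma 3. The cell of a points-to atom of layer $i$ lies in $N_i$ and needs no piece. Let $e$ be the model of a predicate atom of layer $i$, and put $n_e=1+|\mathrm{locs}(e)\cap N_i|$. By Lemma 1, $n_e\le|\mathrm{dom}(e)\cap N_i|+k+2$, so the sum of all $n_e$ is $O(|\varphi|)$.

In a decomposition of $e$ of width at most $w$, mark the root and, for each location in $\mathrm{locs}(e)\cap N_i$, one node containing it. Close the marked set under least common ancestors. This gives at most $2n_e$ marked nodes. The unmarked nodes form at most $4n_e$ components, each adjacent to at most two marked nodes.

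The cells assigned to one marked node, or to one component, form a *part*. Its boundary is the bag of that node, or the union of the adjacent marked bags. An interior location of a part occurs only in bags of its component. Thus it lies in no boundary, in no other part, and not in $N_i$. By closedness, it is a cell of this part and does not occur in the models of the other atoms of the layer.

The pieces are the non-empty intersections of parts with chunks, with the boundaries of the parts. A cell pointing to an interior location lies in the same part and the same chunk as that location. This gives item 3, and items 1 and 2 are clear.

It remains to count the pieces. Suppose that a chunk meets a part but has no cell in its boundary. All neighbours of an interior cell are locations of the part, so by connectedness the chunk consists of interior cells only. This is impossible because it has a cell in $N_i$. Hence each part meets at most $2w$ chunks. ∎

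*Proof (Theorem 3).* Take the $M=O(|\varphi|)$ pieces of Lemma 4. The functions in $F(h)$ vanish outside $\mathrm{obj}(h)$. Since row rank equals column rank, there is a set $W$ of at most $|F(h)|$ objects such that every linear combination of $F(h)$ that vanishes on $W$ vanishes everywhere. By Lemma 3, $|F(h)|\le|\varphi|+1$ if $\varphi$ does not contain $\rhd$, and $|F(h)|\le|\varphi|^2$ otherwise.

Declare the following objects *protected*:

- those in $W$, in $N$, or in the boundary of a piece;
- $\theta$ cells of each piece, or all of its cells if it has fewer.

There are at most $|F(h)|+O(|\varphi|)$ of them. Let $Z$ be a maximal set of unprotected objects such that $p$ divides $|Z\cap\mathrm{dom}(g)|$ for every piece $g$. Associate with each unprotected object outside $Z$ the vector in $(\mathbb Z/p\mathbb Z)^M$ indicating the pieces it belongs to. By maximality, this sequence of vectors has no non-empty subsequence with sum zero. By the zero-sum bound, its length is less than $p(1+M\ln p)$. Therefore

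$$|\mathrm{obj}(h)\setminus Z|\le|F(h)|+O(|\varphi|).$$

Let $g$ be a piece that meets $Z$, lying in a chunk $c$ of layer $i$. It has at least $\theta$ cells outside $Z$, so Lemma 2 gives $g'\equiv_{B_g}g$ with $|\mathrm{dom}(g)\setminus Z|$ cells. Replacing $g$ in $c$ by a copy of $g'$ with a fresh interior yields an $N_i$-chunk, so the whole interior of $g'$ is allocated. The heaps $g$ and $g'$ allocate the same boundary locations, none of which is in $Z$. We can thus rename the interior of $g'$ so that $\mathrm{dom}(g')=\mathrm{dom}(g)\setminus Z$.

Make these replacements one after another. By Lemma 4(3), property (S) applies at every step. Each chunk $c$ of layer $i$ becomes an $N_i$-chunk $c'\equiv_{N_i}c$ with $\mathrm{dom}(c')=\mathrm{dom}(c)\setminus Z$. These are the chunks of a closed heap $h'$ with $\mathrm{obj}(h')=\mathrm{obj}(h)\setminus Z$.

Condition 1 of Definition 3 holds because $Z$ avoids $N$ and every changed chunk keeps at least $\theta\ge2$ cells. The family $F(h')$ is $F(h)$ with all values on $Z$ set to zero. So every relation of $F(h)$ holds for $F(h')$. Conversely, a relation of $F(h')$ holds for $F(h)$ on $W$, and hence everywhere. Thus $h'\approx h$. All constants used are computable from $\Phi$, which gives $\kappa$. The last claim follows from Theorem 2. ∎

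## C Lower Bounds

*Proof (Theorem 5).* An atom $\mathsf{sls}^i(x,\mathsf{nil})$ holds in at most one sub-heap of a given heap, so we identify it with that list. Let $A=\mathsf{sls}^0(z,\mathsf{nil})$.

For $1\le j\le n$, let $R_j=\mathsf{sls}^1(x_j,\mathsf{nil})$ and $C_j=\mathsf{sls}^2(y_j,\mathsf{nil})$. Let $R^?$ be the separating conjunction of the formulae $R_j\vee\mathsf{emp}$, and define $C^?$ likewise. Consider $G\wedge\neg D$, where

$$\begin{aligned}G&=A\circledast(R_1*\dots*R_n)\circledast(C_1*\dots*C_n),\\D&=\Bigl(\bigl(A\rhd\bigl((\textstyle\bigvee_jR_j)*(\bigvee_jC_j)\bigr)\bigr)\rhd R^?\Bigr)\rhd C^?.\end{aligned}$$

In a model of $G$, the lists $R_j$ partition the objects, and so do the lists $C_j$. There, $D$ holds iff some $R_j$ and some $C_l$ share no object. So every model of $G\wedge\neg D$ has at least $n^2$ objects, and the rows and columns of an $n\times n$ grid give a model.

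For the second claim, let $S_j^b=\mathsf{sls}^j(x_j^b,\mathsf{nil})$ for $1\le j\le n$ and $b\in\{0,1\}$, and put $T=(S_1^0\vee S_1^1)\diamond\dots\diamond(S_n^0\vee S_n^1)$. Consider

$$\bigl(A\circledast(S_1^0*S_1^1)\circledast\dots\circledast(S_n^0*S_n^1)\bigr)\wedge\neg\bigl((A\circledast T)\diamond T\bigr).$$

In a model of the guard, each object determines a vector in $\{0,1\}^n$ by the lists it belongs to. The negated formula holds iff some choice of one list in each of the layers $1,\dots,n$ covers all objects. This means that the vector complementary to that choice does not occur. So the models are exactly those models of the guard in which all $2^n$ vectors occur. ∎

*Proof (Theorem 6).* Take positive integers as letters, and write $(z\mid a)$ for the record consisting of $z$ and $a$ copies of $\mathsf{nil}$. A list ending in $\mathsf{nil}$ then spells a word.

Consider a finite automaton that reads such a list and compares the current location, including the final $\mathsf{nil}$, with parameters $\bar y$. It translates into a system with a predicate $Q(x,\bar y)$ for each state. A transition becomes a rule with the right-hand side $\exists z.\ x\mapsto(z\mid a)*\gamma*Q'(z,\bar y)$, where $\gamma$ expresses the comparisons. Acceptance becomes a rule with the right-hand side $x=\mathsf{nil}*\gamma$. This system is admissible, since each predicate forces its first argument to be allocated or $\mathsf{nil}$.

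*Item 1.* Satisfiability of first-order logic over non-empty finite words is not elementary [21]. Using dummy quantifiers, write a sentence as $\exists y_1\neg\exists y_2\neg\cdots\exists y_m\neg\delta$ with $\delta$ quantifier-free.

For $0\le j\le m$, let $W_j(x,y_1,\dots,y_j)$ describe a list from $x$ that consists of $m-j$ padding cells with the letter 1, followed by a non-empty word whose cells include $y_1,\dots,y_j$. Let $P_m$ say that $W_m$ holds and that the word satisfies $\delta$. These predicates are given by automata constructible in exponential time. For $j<m$, write $\bar y$ for $y_1,\dots,y_j$ and add the rule

$$P_j(x,\bar y)\Leftarrow\exists z,y_{j+1}.\ x\mapsto(z\mid1)*\bigl(W_{j+1}(z,\bar y,y_{j+1})\wedge\neg P_{j+1}(z,\bar y,y_{j+1})\bigr).$$

By downward induction, $P_j^\circ$ implies $W_j$. So $z$ and $y_{j+1}$ are allocated in every model of the skeleton matrix, and the system is admissible. Again by downward induction, $P_j$ holds iff $W_j$ holds and the word satisfies $\exists y_{j+1}\neg\cdots\exists y_m\neg\delta$. Hence $P_0(x)$ is satisfiable iff the sentence is.

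*Item 2.* Let $(u_j,v_j)_{1\le j\le m}$ be an instance of Post's correspondence problem, with non-empty words over an alphabet disjoint from the indices and from a letter $\#$. Automata define $\mathsf{List}(x)$, which describes any list, and $E_u(x,y',y)$. The latter describes a list from $x$ containing consecutive cells that begin at $y'$, spell $u$, and are followed by $y$. Add the rules

$$\begin{aligned}U(x,y)&\Leftarrow x\mapsto(y\mid\#)*\mathsf{List}(y),\\U(x,y)&\Leftarrow\exists z,y'.\ x\mapsto(z\mid j)*\bigl(U(z,y')\wedge E_{u_j}(z,y',y)\bigr)\qquad(1\le j\le m).\end{aligned}$$

The conjunct $E_{u_j}$ forces $z$ and $y'$ to be allocated, so the weakened condition holds. By induction, $U(x,y)$ describes the lists from $x$ with a prefix that spells some word $j_r\cdots j_1\,\#\,u_{j_1}\cdots u_{j_r}$ and is followed by $y$. Define $U'$ in the same way from the words $v_j$. Then

$$\bigl(U(x,\mathsf{nil})\wedge U'(x,\mathsf{nil})\bigr)\wedge\neg\,x\mapsto(\mathsf{nil}\mid\#)$$

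is satisfiable iff the instance has a solution. ∎
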